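# How Much Randomness Does the Cochran–Mantel–Haenszel Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azriel, Krieger and Kapelner (2026) extend the Cochran–Mantel–Haenszel (CMH) variance estimator to all balanced designs. They justify inference with it when the design has effective rank of order $n$ and the difference in means is asymptotically normal. We show that, for designs satisfying their covariate-balance condition, a fixed effective rank $k$ suffices, although the variance estimator may then be inconsistent and the test statistic non-normal. With normal critical value $t\ge1.96$, the test keeps its level asymptotically whenever $k\ge t^4/\kappa_*+t^2$, where $\kappa_*=3.187\ldots$ solves $\kappa=4(1-e^{-\kappa/2})$. This constant is the best possible. At the 5% level $k=8.5$ is enough, whereas at the 10% level no finite $k$ is. We also determine the worst-case size for every $k$ up to absolute constants. With no restriction on randomness it is of order $t^{-3}$. Finally, the CMH confidence interval is valid under local alternatives once $k\ge t^4+4t^2$.

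## 1 Introduction

Suppose that $n$ subjects are divided between treatment and control by a random vector $W\in\{-1,+1\}^n$, and that a binary response $Y_i$ is recorded for each. The design is balanced: $\sum_iW_i=0$ and $\mathbb EW=0$. Write $\Sigma=\mathbb E[WW^\top]$. We work in Neyman's nonparametric model, in which the potential outcomes are Bernoulli variables, independent of one another and of $W$, with fixed success probabilities $p_{T,i}$ and $p_{C,i}$. The average treatment effect, its estimator and the CMH variance estimator are

$$\tau=\frac1n\sum_i(p_{T,i}-p_{C,i}),\qquad \hat\tau=\frac2nW^\top Y,\qquad V_{CMH}=\frac4{n^2}Y^\top\Sigma Y .$$

Azriel, Krieger and Kapelner (2026), henceforth AKK, show that designs satisfying a covariate-balance condition minimize the variance of $\hat\tau$ asymptotically. They also show that $V_{CMH}$ is conservative in expectation. To obtain confidence intervals they assume that the absolute row sums of $\Sigma$ are bounded, which makes $V_{CMH}$ consistent, and that $\hat\tau$ is asymptotically normal. They conclude that a design must retain enough randomness, and ask which designs other than blocking meet their boundedness conditions.

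We ask instead how much randomness is actually required. This differs from asking when $V_{CMH}$ is consistent. A large eigenvalue of $\Sigma$ makes the denominator of $\hat\tau/\sqrt{V_{CMH}}$ noisy, which inflates the size of the test. It also makes the denominator large when the numerator is large, which deflates the size. Validity depends on which effect is stronger.

Earlier work does not make this comparison. Azriel, Kapelner and Krieger (2026) and Glimm (2026) study the CMH test under blocked and stratified designs, where its limit is normal. Chattopadhyay and Imbens (2024) study the bias of imputation variance estimators, of which $V_{CMH}$ is the case with imputed effect zero. For highly restricted designs, Nordin and Schultzberg (2020) consider the variability of the mean squared error. Kallus (2021) and Krieger et al. (2020) consider the exact randomization test, the latter through a Gaussian model of the kind used below.

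Closest in spirit is the theorem of Bakirov and Székely (2006), applied by Ibragimov and Müller (2010). It says that Student's test is conservative at levels up to 8.3% for independent normal observations with unequal variances. In our problem the normal variables have equal variances, but their dependence and their weights are arbitrary.

Section 2 states the results and Section 3 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Theoretical Results

### 2.1 Setup

Let $v=(p_T+p_C)/2$ and $\eta=(p_T-p_C)/2$, and assume $0<v_i<1$. Put $\sigma_i^2=v_i(1-v_i)$, $s_n^2=\sum_i\sigma_i^2$ and $D=\operatorname{diag}(\sigma_i)$. We consider sequences of experiments with

$$\liminf s_n^2/n>0,\qquad v^\top\Sigma v/n\to0,\qquad \|\eta\|^2/n\to0.\tag{1}$$

The last two conditions are the balance condition and the local-alternative moment condition of AKK. The null hypothesis is $\eta=0$.

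The matrix $\Gamma=D\Sigma D/s_n^2$ has trace one. We measure randomness by its *effective rank*,

$$k_n:=1/\lambda_{\max}(\Gamma)\ \ge\ 4s_n^2/\lambda_{\max}(\Sigma).$$

When $v$ is constant, $k_n=n/\lambda_{\max}(\Sigma)$. The assumptions of AKK force $k_n$ to be of order $n$. A coin flip between one allocation and its mirror image has $k_n=1$.

Let $Z$ be standard normal, $\psi(x)=\mathbb P(Z^2>x)$ and $\alpha(t)=\psi(t^2)$. Define the worst-case non-coverage

$$\mathcal M(k,t)=\sup\ \limsup_{n\to\infty}\ \mathbb P\big(|\hat\tau-\tau|>t\sqrt{V_{CMH}}\big),$$

where the supremum is over all sequences that satisfy (1) and $k_n\ge k$. The worst-case size $\mathcal S(k,t)$ is the same supremum restricted to $\eta=0$. Both reduce to a Gaussian problem.

**Proposition 1.** *Let $U=DW/s_n$ and $H=D^{-1}(W\odot\eta)$, where $\odot$ is the entrywise product. Let $G\sim N(0,I_n)$ be independent of $W$. Under (1), for every $t>1$,*

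$$\mathbb P\big(|\hat\tau-\tau|>t\sqrt{V_{CMH}}\big)=\mathbb P\big(|U^\top G|>t\|\Gamma^{1/2}(G+H)\|\big)+o(1).$$

The proof is in Section A.1. Our upper bounds use only the facts that $\|U\|=1$ and $\mathbb E[UU^\top]=\Gamma$.

Our lower bounds come from one family of designs. Let $n$ be a power of two and let all success probabilities be $1/2$. Draw a non-constant row of the Sylvester–Hadamard matrix and multiply it by a fair sign. Give $N$ of the rows probability $\lambda$ each, and spread the remaining probability $\delta=1-N\lambda$ evenly over the others. These probabilities are the eigenvalues of $\Gamma$. By Proposition 1 and the law of large numbers, the size tends to

$$\delta\,\mathbb E\psi\big(t^2(\delta+\lambda\chi^2_N)\big)+N\lambda\,\mathbb E\psi\Big(\frac{t^2(\delta+\lambda\chi^2_{N-1})}{1-t^2\lambda}\Big),\tag{2}$$

where the second term is absent if $t^2\lambda\ge1$ or $N=0$. Taking $N=0$ shows that $\mathcal M(k,t)\ge\mathcal S(k,t)\ge\alpha(t)$.

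### 2.2 The Size of the CMH Test

Let $\kappa_*=3.1872\ldots$ be the positive root of $\kappa=4(1-e^{-\kappa/2})$. The condition $t^2\ge3.84$ below covers all two-sided levels of 5% or less. The following theorem is proved in Section A.3.

**Theorem 1.**

*(i) If $t^2\ge3.84$ and $k\ge t^4/\kappa_*+t^2$, then $\mathcal S(k,t)=\alpha(t)$.*

*(ii) Fix $\kappa>0$ and let $q=4(1-e^{-\kappa/2})/\kappa$. Then*

$$\lim_{t\to\infty}\frac{\mathcal S(t^4/\kappa,\,t)}{\alpha(t)}=\begin{cases}1,&\kappa\le\kappa_*,\\ q\,e^{1/q-1}>1,&\kappa>\kappa_*.\end{cases}$$

*(iii) If $1<t<\sqrt3$, then $\mathcal S(k,t)>\alpha(t)$ for every finite $k$.*

Part (i) has no error term in $k$. Past the threshold, no design in the class is asymptotically liberal at all. Part (ii) shows that $\kappa_*$ cannot be increased.

Since $t^2\sim2\log(1/\alpha)$, the effective rank required at level $\alpha$ is asymptotically $(4/\kappa_*)\log^2(1/\alpha)$. For comparison, an exact two-sided randomization test on equally likely mirrored pairs needs at least $1/\alpha$ pairs before it can reject.

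Informally, the constant arises as follows. Let $t$ be large, and in (2) give total probability $\rho$ to rows of probability $\kappa/t^4$ each. The noise they add to $V_{CMH}$ multiplies the size by $e^{\rho\kappa/4}$. When one of them is the realized allocation, it also enlarges the denominator, which multiplies the rejection probability by $e^{-\kappa/2}$. For small $\rho$ the two effects cancel when $\kappa/4=1-e^{-\kappa/2}$.

### 2.3 Designs Below the Threshold

Let $T_k$ have Student's distribution with $k$ degrees of freedom. The next result, proved in Section A.4, covers every degree of randomness.

**Theorem 2.** *For every integer $k\ge1$ and every $t$ with $t^2\ge3.84$,*

$$\frac18\cdot\frac{\mathbb P(|T_k|>t)}{1+t^4/(k+t^2)}\ \le\ \mathcal S(k,t)\ \le\ 34\cdot\frac{\mathbb P(|T_k|>t)}{1+t^4/(k+t^2)} .$$

For fixed $k$ the worst-case size is therefore of order $t^{-k-2}$, two powers below the Student tail. Every design has $k_n\ge1$, so the worst case over all designs satisfying (1) is of order $t^{-3}$.

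Under the null hypothesis $\mathbb E[\hat\tau^2\mid Y]=V_{CMH}$, so Chebyshev's inequality gives the bound $t^{-2}$. The extra power of $t$ is due to covariate balance. To see this, let $h$ be one of the Hadamard rows, take $p_T=p_C=\frac12\mathbf 1+\frac14h$, and give $\pm h$ total probability slightly less than $t^{-2}$. Whenever $\pm h$ is drawn, the test rejects with probability tending to one.

### 2.4 The CMH Interval Under Local Alternatives

Under an alternative, the shift $H$ can pull $V_{CMH}$ toward zero. Consider a coin flip between one allocation and its mirror image. The test never rejects, since $V_{CMH}=\hat\tau^2$. Yet under a constant effect of $0.78$ standard errors, the nominal 95% interval misses $\tau$ with limiting probability $\mathbb P(|Z|>1.96|Z+0.78|)\approx0.25$. An effective rank of order $t^4$ removes this problem, as we prove in Section A.5.

**Theorem 3.** *If $t^2\ge3.84$ and $k\ge t^4+4t^2$, then $\mathcal M(k,t)=\alpha(t)$.*

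The order $t^4$ is necessary by Theorem 1(ii). At conventional levels the following effective ranks suffice.

| Two-sided level | Test | Interval |
|---|---|---|
| 5% | 8.5 | 30.2 |
| 1% | 20.5 | 70.6 |
| 0.1% | 47.7 | 160.6 |

As an illustration, consider rerandomization with a mirror-symmetric rule that accepts a fraction $p_a$ of the balanced allocations. Complete randomization can be generated by pairing subjects at random and flipping a coin in each pair. Hence it satisfies $\mathbb Ee^{x^\top W}\le e^{\|x\|^2}$ for all $x$, and so $\mathbb Ee^{(x^\top W)^2/8}\le\sqrt2$ for unit $x$. Jensen's inequality then gives $\lambda_{\max}(\Sigma)\le8\log(\sqrt2/p_a)$ for the rerandomized design. Under (1), the test and the interval thus remain valid even when $p_a=e^{-\epsilon n}$ for a sufficiently small $\epsilon>0$.

## 3 Discussion

For designs that satisfy the balance condition, CMH inference does not need bounded eigenvalues, bounded row sums or a separate central limit theorem. The largest eigenvalue of $\Sigma$ may be a fixed fraction of $n$. Further randomness may still improve power, which we have not studied. All our statements let $n\to\infty$ with $t$ fixed.

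Three questions remain. The threshold in Theorem 1 is sharp as $t\to\infty$, but we have not found the smallest admissible $k$ at a given level. Some restriction is needed at 1%, where (2) with $N=1$ and $\lambda=3/4$ gives a size of about 1.8%. At 5% we know of no liberal design, and we conjecture that $\mathcal S(1,1.96)=\alpha(1.96)$. The range $3\le t^2<3.84$ and the best constant in Theorem 3 are also open.

## References

Azriel, D., Kapelner, A. and Krieger, A. M. (2026). Block designs that provide optimal power in the Cochran–Mantel–Haenszel test. *Statistical Papers* 67, 28.

Azriel, D., Krieger, A. M. and Kapelner, A. (2026). Optimal designs with robust inference for binary treatment effects. arXiv:2607.05768.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139, 6497–6505.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

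Chattopadhyay, A. and Imbens, G. W. (2024). Neymanian inference in randomized experiments. arXiv:2409.12498.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.

Glimm, E. (2026). The Cochran–Mantel–Haenszel test as a test of the average treatment effect in stratified randomized trials. arXiv:2610.01362.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28, 453–468.

Kallus, N. (2021). On the optimality of randomization in experimental design: how to randomize for minimax variance and design-based inference. *J. R. Stat. Soc. B* 83, 404–409.

Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 295–341.

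Nordin, M. and Schultzberg, M. (2020). Properties of restricted randomization with implications for experimental design. arXiv:2006.14888.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* 30, 1121–1130.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

We combine Lindeberg replacement with anti-concentration, as in Mossel et al. (2010). Write $Y=v+W\odot\eta+\varepsilon$. Given $W$, the $\varepsilon_i$ are independent, centered and bounded by one, and their variances differ from $\sigma_i^2$ by at most $|\eta_i|$. Define

$$f(x)=|W^\top x/s_n|-t\,\|\Sigma^{1/2}(x+W\odot\eta)/s_n\| .$$

The two events in the proposition are $\{f(v+\varepsilon)>0\}$ and $\{f(DG)>0\}$. By (1),

$$\mathbb E|f(v+\varepsilon)-f(\varepsilon)|\le(1+t)(v^\top\Sigma v)^{1/2}/s_n\to0 .$$

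Form $f_\zeta$ by replacing each of the two norms $\|a\|$ in $f$ with $(\|a\|^2+\zeta^2)^{1/2}$. Then $|f_\zeta-f|\le t\zeta$. The columns of $\Sigma^{1/2}$ are unit vectors, so $|\partial_i^jf_\zeta|\le C_{\zeta,t}s_n^{-j}$ for $j=1,2,3$.

Condition on $W$ and replace $\varepsilon_i$ by $\sigma_iG_i$, one coordinate at a time. For any $\varphi$ with three bounded derivatives, Taylor's theorem gives

$$|\mathbb E\varphi(f_\zeta(\varepsilon))-\mathbb E\varphi(f_\zeta(DG))|\le C_{\zeta,t,\varphi}\big(\|\eta\|_1/s_n^2+n/s_n^3\big)\to0 .$$

To pass from $\varphi$ to an indicator, it suffices that $\mathbb P(|f(DG)|\le\zeta)\to0$ as $\zeta\to0$, uniformly in $n$. The Carbery–Wright (2001) inequality states that a polynomial $Q$ of degree at most two in Gaussian variables satisfies $\mathbb P(|Q|\le u\|Q\|_{L^2})\le C\sqrt u$, with $C$ absolute. Apply it, given $W$, to

$$Q=(U^\top G)^2-t^2\|\Gamma^{1/2}(G+H)\|^2 .$$

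Here $\|Q\|_{L^2}\ge|\mathbb E[Q\mid W]|\ge t^2-1$. Moreover, $|f(DG)|\le\zeta$ implies $|Q|\le\zeta(2|U^\top G|+\zeta)$, and $U^\top G$ is standard normal. The claim follows. ∎

### A.2 The Conditional Rejection Probability

From now on $c=t^2$, $\alpha=\psi(c)$ and $b=c/k$. Work in an eigenbasis of $\Gamma$, with eigenvalues $\lambda_i$. Put $b_i=c\lambda_i\le b$ and $\pi_i=U_i^2$, so that

$$\sum_i\pi_i=1,\qquad\mathbb E\pi_i=\lambda_i .$$

We must bound $\mathbb EF$, where $F=\mathbb P\big(G^\top(UU^\top-c\Gamma)G>0\mid U\big)$.

Let $X\sim\mathrm{Beta}(\frac12,\frac12)$. Craig's (1991) formula is $\psi(x)=\mathbb E_Xe^{-x/(2X)}$. For $a_j\ge0$ and independent standard normal $Z_j$, it gives

$$\mathbb E\psi\Big(\sum_ja_jZ_j^2\Big)=\mathbb E_X\prod_j(1+a_j/X)^{-1/2}.\tag{3}$$

An integral of this type also underlies the theorem of Bakirov and Székely.

The matrix $UU^\top-c\Gamma$ has at most one positive eigenvalue. If it has none, then $F=0$. Otherwise call this eigenvalue $\mu$, and put $y=1-\mu$. It always exists when $b<1$. The other eigenvalues are $-\nu_j$, with $0\le\nu_j\le b$, and the characteristic polynomial is

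$$(s-\mu)\prod_j(s+\nu_j)=\Big(1-\sum_i\frac{\pi_i}{s+b_i}\Big)\prod_i(s+b_i).$$

Setting $s=\mu$ shows that the weights $\omega_i=\pi_i/(\mu+b_i)$ satisfy

$$\sum_i\omega_i=1,\qquad\sum_i\omega_ib_i=y,\qquad\text{and hence }0\le y\le b.\tag{4}$$

The first factor on the right of the characteristic polynomial therefore equals $(s-\mu)\sum_i\omega_i/(s+b_i)$. Define $\Delta(s)=\prod_i(1+b_i/s)^{-1/2}$. By Jensen's inequality, for $s>0$,

$$\prod_j(1+\nu_j/s)=\Delta(s)^{-2}\sum_i\omega_i\frac s{s+b_i}\ \ge\ \Delta(s)^{-2}\frac s{s+y}.$$

Applying (3) with $a_j=\nu_j/\mu$ yields

$$F\le\mathbb E_X\Big[\Delta(\mu X)\Big(1+\frac y{\mu X}\Big)^{1/2}\Big].\tag{5}$$

### A.3 Proof of Theorem 1

We bound $F$ by a power of $\mu$ and then average over the design. The spectrum enters through one number,

$$J=\sum_i\lambda_i\frac{b_i}{1+b_i}.$$

In Steps 1–4 we assume only that $c\ge3.84$ and $b\le0.454$. Then $0<J\le0.313$.

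**Step 1: the normal tail.** For $m>0$ let

$$I(m)=e^m\psi(2m)=\frac1\pi\int_0^\infty\frac{e^{-mw}\,dw}{\sqrt w\,(1+w)}=\frac1\pi\int_0^\infty\frac{e^{-s}\sqrt{ms}}{m+s}\,\frac{ds}s .$$

The last integrand is log-concave in $(\log m,\log s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log I$ is concave in $\log m$. Consequently

$$I(m)\le I(c/2)\,(2m/c)^{-\theta},\qquad\theta:=\frac t2\Big(\frac{\phi(t)}{1-\Phi(t)}-t\Big),\tag{6}$$

where $\phi$ and $\Phi$ are the normal density and distribution function, and $\theta$ increases with $c$. At $c=3.84$ its value is $0.3702\ldots$.

Laplace's continued fraction reads $2\theta/t=1/(t+2/(t+3/(t+\cdots)))$. Stopping at $5/t$ gives an upper bound, so

$$0.37\le\theta\le\frac{c^2+12c+15}{2(c^2+14c+33)}\le\frac c{2(c+1.3)}.$$

The last inequality is equivalent to $0.7c^2+2.4c\ge19.5$. Put $r=c/2+\theta$ and $g=1+3/(2c)$. It follows that

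$$g\le1.4,\qquad\theta g\le0.52,\qquad2r/c\le1.195,\qquad r^2/c\le c/4+1/2.\tag{7}$$

**Step 2: a power bound for $A(s):=\mathbb E_X\Delta(sX)$.** We claim that $A(s)\le\alpha C_Js^r$ for $0<s\le1$, where

$$\log C_J=\Big(\frac c4+\frac{cb}{4(3+b)}\Big)J-\theta\log(1-gJ)+\frac{r^2J^2}{c(1-J)(1-2rJ/c)}.\tag{8}$$

The standard inequality $(1+u)\log(1+u)-u\ge3u^2/(6+2u)$, for $u\ge0$, can be rewritten as

$$u-\log(1+u)\le\Big(\frac12+\frac u{6+2u}\Big)\frac{u^2}{1+u}.$$

Summing over $u=b_i$ shows that $c/2+\log\Delta(1)$ is at most the first term of (8).

Next let $x=J/(1-J)$. For $z\ge1$, the quantity $1/(1+b_iz)$ is a convex function of $b_i/(1+b_i)$. Hence

$$-\frac d{dz}\log\Delta(1/z)=\frac c2\sum_i\frac{\lambda_i}{1+b_iz}\ge\frac c{2(1+xz)}.$$

Integrate from $1$ to $z/X$, and put $\gamma=xz/(1+xz)$ and $w=1/X-1$. This gives

$$A(1/z)\le\Delta(1)\,(1-J+Jz)^{-c/(2x)}\ \frac1\pi\int_0^\infty\frac{(1+\gamma w)^{-c/(2x)}}{\sqrt w\,(1+w)}\,dw .$$

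Substitute $1+\gamma w=e^{\gamma u}$, a transformation used for Student tails by Wallace (1959). Since $w\ge ue^{\gamma u/2}$, the normalized integral is at most $I(m)$, with

$$m=\gamma\Big(\frac c{2x}-\frac34\Big)=\frac c2\cdot\frac{z(1-gJ)}{1-J+Jz}.$$

Let $E=c/2-rJ$. By (6),

$$\frac{z^rA(1/z)}\alpha\le e^{c/2}\Delta(1)\,(1-gJ)^{-\theta}\ z^{c/2}(1-J+Jz)^{-E/J}.$$

The maximum over $z$ of $\frac c2\log z-\frac EJ\log(1-J+Jz)$ is $\frac EJ\,\mathrm{KL}(J'\|J)$. Here KL is the Bernoulli relative entropy and $J'=cJ/(2E)$. By (7), $J\le J'\le1/2$, so Taylor's theorem gives $\mathrm{KL}(J'\|J)\le(J'-J)^2/\{2J(1-J)\}$. Since $J'-J=rJ^2/E$, this yields the last term of (8) and proves the claim.

**Step 3: a power bound for $F$.** For every nonnegative $f$ on $(0,1]$,

$$\mathbb E_X[f(X)/X]=\mathbb E_Xf(X)+\frac12\int_0^1\mathbb E_Xf(sX)\,s^{-3/2}ds .$$

Indeed, the two sides agree for $f(x)=x^j$, $j\ge1$, because $\mathbb E_XX^{j-1}=\frac j{j-1/2}\mathbb E_XX^j$. They therefore define the same measure.

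With Step 2, the identity gives $\mathbb E_X[\Delta(\mu X)/X]\le\frac r{r-1/2}\,\alpha C_J\mu^r$. Apply the Cauchy–Schwarz inequality to (5), and then Bernoulli's inequality:

$$F\le\alpha C_J\mu^r\Big(1+\frac r{r-1/2}\cdot\frac y\mu\Big)^{1/2}\le\alpha C_J\,\mu^{\,r-r/(2r-1)}.$$

Since $\theta\ge0.37$, the exponent is at least $c/2-0.13-1/7.16$. Thus

$$F\le\alpha C_J\,\mu^a,\qquad a:=c/2-0.27.\tag{9}$$

**Step 4: averaging over the design.** By (4) and $b\le1/2$,

$$\sum_i\pi_i\frac{b_i}{1+b_i}=\sum_i\omega_ib_i\Big(1-\frac y{1+b_i}\Big)\le y-\frac23y^2\le\frac37(1-\mu^{7/3}),$$

where the last step is Taylor's theorem. The left side has mean $J$, so $\mathbb E\mu^{7/3}\le1-\frac73J$. Define

$$\Psi=-\frac37\log\Big(1-\frac73J\Big),\qquad K=\begin{cases}a,&a\le7/3,\\[4pt]\dfrac73\cdot\dfrac{1-(1-b)^a}{1-(1-b)^{7/3}},&a>7/3.\end{cases}$$

In both cases

$$\mathbb E\mu^a\le e^{-K\Psi}.\tag{10}$$

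For $a\le7/3$ this is Jensen's inequality. For $a>7/3$, $\mu^a$ is a convex function of $\mu^{7/3}$, and $1-b\le\mu\le1$. Bounding it by its chord gives

$$\mathbb E\mu^a\le1-KJ.\tag{11}$$

Since $K\ge7/3$, Bernoulli's inequality turns (11) into (10).

**Proof of (i).** We may take $k=c^2/\kappa_*+c$. Then $b=d/(1+d)$ with $d=\kappa_*/c$, and $b\le0.454$. By (9) and (10), it suffices to show $\log C_J\le K\Psi$. We use three inequalities, valid for $J\le0.313$:

$$0\le\Psi-J\le J,\qquad-\frac{\log(1-gJ)}g\le J+0.6(\Psi-J),\qquad\frac{J^2}{(1-J)(1-1.2J)}\le\Psi-J .$$

The first follows from convexity, since $\Psi<0.57$ at $J=0.313$. The second holds term by term, since $g\le0.6\cdot\frac73$.

For the third, write $\Psi-J=J^2\sum_{i\ge0}\ell_iJ^i$, with $\ell_i=(7/3)^{i+1}/(i+2)$. The ratios $\ell_i/\ell_{i-1}$ increase and exceed $1.2$. Hence all coefficients of degree at least two in $(1-J)(1-1.2J)\sum_i\ell_iJ^i$ are nonnegative, and this product is at least

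$$1.166-0.752J+0.583J^2+1.119J^3 .$$

The cubic decreases on $[0,0.313]$ and exceeds $1.02$ at the right endpoint. This proves the third inequality.

Combining these inequalities with (7) and (8),

$$\log C_J\le C_1J+C_2(\Psi-J),\qquad C_1=\frac c4+\frac{cb}{4(3+b)}+0.52,\quad C_2=\frac{r^2}c+0.312 .$$

It is therefore enough to show $K\ge C_1$ and $2K\ge C_1+C_2$.

Suppose first that $a\le7/3$. We have $C_1\le0.283c+0.52$ and $C_2\le0.358c+0.312$. For $c\ge3.84$ it follows that

$$K-C_1\ge0.217c-0.79>0,\qquad2K-C_1-C_2\ge0.359c-1.372>0 .$$

Suppose next that $a>7/3$, so that $d<0.62$. From $cb\le\kappa_*$ and (7), both $C_1$ and $C_2$ are at most $c/4+0.812$. The inequality $(1+d)^{1/d+1/2}\ge e$ gives

$$(1-b)^a\le e^{-\kappa_*/2}(1+d)^{\kappa_*/4+0.27}\le e^{-\kappa_*/2}(1+1.1d).$$

Also, $\{1-(1-b)^u\}/u$ decreases in $u$, so

$$\frac{7/3}{1-(1-b)^{7/3}}\ge\frac2{1-(1-b)^2}=\frac1d+\frac32+\frac d{2(2+d)}\ge\frac1d+\frac32+\frac d6 .$$

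The definition of $\kappa_*$ says that $(1-e^{-\kappa_*/2})/d=c/4$. Multiplying the two bounds, with $e^{-\kappa_*/2}=0.2031\ldots$, we obtain

$$K\ge\frac c4+0.97-0.21d-0.04d^2>\frac c4+0.82 .$$

So $\mathbb EF\le\alpha$ in both cases, and Proposition 1 gives (i).

**Proof of (ii).** Now $b=\kappa/c$ and $c\to\infty$. Let $u=cJ/4\in[0,\kappa/4]$. By (8), $\log C_J=u+o(1)$ uniformly in $u$. Also $K=\frac c4(q+o(1))$. By (9) and (11),

$$\limsup_{t\to\infty}\ \mathcal S(t^4/\kappa,t)/\alpha\le\max_{0\le u\le\kappa/4}e^u(1-qu).$$

If $\kappa\le\kappa_*$, then $q\ge1$ and the maximum is $1$. Otherwise it is $qe^{1/q-1}$, attained at $u=1/q-1\in(0,\kappa/4)$.

For the matching lower bound at this $u$, take $\lambda=1/k$ and $N=\lfloor4uk/\kappa\rfloor$ in (2). Use Craig's formula and the fact that $x-\log(1+x)$ is increasing. The two expectations in (2) are at least

$$\psi(c)\,e^{\frac N2\{b-\log(1+b)\}}\qquad\text{and}\qquad\psi\Big(\frac{c-b}{1-b}\Big)e^{\frac{N-1}2\{b-\log(1+b)\}},$$

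respectively. Both exponents tend to $u$. Moreover $N\lambda\to4u/\kappa$, and $(c-b)/(1-b)=c+\kappa+o(1)$. Hence (2) divided by $\alpha$ has lower limit at least

$$e^u\Big\{1-\frac{4u}\kappa\big(1-e^{-\kappa/2}\big)\Big\}=e^u(1-qu).$$

**Proof of (iii).** With $\lambda=1/N$ and $N>c$, (2) equals $\mathbb E\psi\big(c\chi^2_{N-1}/(N-c)\big)$. The argument has mean $c+c(c-1)/N+O(N^{-2})$, variance $2c^2/N+O(N^{-2})$ and fourth central moment $O(N^{-2})$. Since $\psi''(c)=|\psi'(c)|(c+1)/(2c)$, Taylor's theorem gives

$$\alpha+\frac{c\,|\psi'(c)|\,(3-c)}{2N}+o(1/N).$$

This exceeds $\alpha$ for all large $N$ when $c<3$. ∎

### A.4 Proof of Theorem 2

Put $\beta=b/(1+b)$ and $L=c\beta=t^4/(k+t^2)$. By (3),

$$P_k:=\mathbb P(|T_k|>t)=\mathbb E_X(1+b/X)^{-k/2}.$$

We twice use the fact that increasing functions of $X$ are positively correlated.

**Lower bound.** In (2) take $N=k$, $\delta=1/(1+L)$ and $\lambda=(1-\delta)/k$. The first term is

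$$\delta\,\mathbb E_X\Big[e^{-c\delta/(2X)}\big(1+b(1-\delta)/X\big)^{-k/2}\Big].$$

The logarithm of the ratio of this integrand to $(1+b/X)^{-k/2}$ is at least

$$-\frac{c\delta}{2X}+\frac{c\delta}{2(X+b)}\ge-\frac{\delta L}{2X^2}\ge-\frac1{2X^2}.$$

So the term is at least $\delta P_k\,\mathbb E_Xe^{-1/(2X^2)}$. Since $\mathbb P(X\ge3/4)=1/3$, the last expectation is at least $e^{-8/9}/3>1/8$.

**Upper bound.** Let $\tilde\Delta(s)=\Delta(s)(1+b/s)^{k/2}$. Since $kb=c$,

$$\frac{\tilde\Delta'(s)}{\tilde\Delta(s)}=\frac c{2s(s+b)}\sum_i\lambda_i\frac{b-b_i}{s+b_i}\ge0,$$

so $\tilde\Delta$ increases to $1$. Replace $\lambda_i$ by $\pi_i$ in this derivative and integrate:

$$\mathcal E:=\int_0^\infty\frac{c\,\tilde\Delta(s)}{2s(s+b)}\sum_i\pi_i\frac{b-b_i}{s+b_i}\,ds .$$

Then $\mathcal E\ge0$ and $\mathbb E\mathcal E=\int_0^\infty\tilde\Delta'\le1$.

Suppose that $\mu$ exists, as otherwise $F=0$. For $s\ge\mu$ we have $\pi_i/(s+b_i)\ge\omega_i\mu/s$ and $s+b\le(1+b)s/\mu$. Integrating over $s\ge\mu$ and using (4),

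$$\mathcal E\ge\frac L4\Big(1-\frac yb\Big)\tilde\Delta(\mu).\tag{12}$$

On the other hand, (5) gives

$$F\le\tilde\Delta(\mu)\,\mathbb E_X\Big[\Big(1+\frac b{\mu X}\Big)^{-(k-1)/2}\Big(\frac{\mu X+y}{\mu X+b}\Big)^{1/2}\Big].$$

Because $y\le b$, the last fraction is at most $1/(\mu+b)\le2/(1+b)$. In addition,

$$1+\frac b{\mu X}\ge\Big(1+\frac bX\Big)(1+\beta y),\qquad P_k\ge\frac{\mathbb E_X\sqrt X}{\sqrt{1+b}}\ \mathbb E_X\Big(1+\frac bX\Big)^{-(k-1)/2},$$

and $\mathbb E_X\sqrt X=2/\pi$. Therefore

$$F\le\frac\pi{\sqrt2}\,P_k\,\Theta,\qquad\Theta:=\tilde\Delta(\mu)(1+\beta y)^{-(k-1)/2}\le1 .$$

If $y\le b/2$, then (12) gives $\Theta\le8\mathcal E/L$. If $y>b/2$, then $b<2$ and so $k\ge2$. In that case $\Theta\le e^{-k\beta b/16}=e^{-L/16}\le6/L$. Hence

$$\mathbb EF\le\frac\pi{\sqrt2}P_k\min(1,14/L)\le\frac{34P_k}{1+L}.\qquad∎$$

### A.5 Proof of Theorem 3

Take $b=1/(c+4)$ and $d=b/(1-b)=1/(c+3)$. Fix $U$ and any vector $H$, and let $F_H=\mathbb P(Q>0)$, with $Q$ as in Section A.1. We show that $F_H\le F$. The theorem then follows from Proposition 1 and the bound $\mathbb EF\le\alpha$ of Section A.3.

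Let $Z_0,Z_1,\ldots$ be the coordinates of $G$ in an eigenbasis of $UU^\top-c\Gamma$. Let $\xi$ be the unit eigenvector for $\mu$, with coordinate $Z_0$. Completing the square gives

$$Q/\mu=(Z_0-m)^2-R,\qquad m=c\,\xi^\top\Gamma H/\mu .$$

Here $R$ is a polynomial in $Z_1,Z_2,\ldots$ with quadratic part $R_0=\sum_ja_jZ_j^2$, where $a_j=\nu_j/\mu\le d$. The Cauchy–Schwarz inequality gives $\mu^2m^2\le b\,cH^\top\Gamma H$. So the constant term of $R$ satisfies

$$R(0)=m^2+cH^\top\Gamma H/\mu\ge m^2(1+\mu/b)\ge m^2/b .$$

Moreover $R\ge0$ everywhere. Indeed $U^\top\xi\ne0$, so whatever the other coordinates are, some value of $Z_0$ makes $U^\top G=0$ and hence $Q\le0$. Thus $R=\sum_ja_j(Z_j+m_j)^2+C$ with $C\ge0$, and for $z>0$,

$$\mathbb Ee^{-zR/2}\le\mathbb Ee^{-zR_0/2}\,\exp\Big\{-\frac{zR(0)}{2(1+dz)}\Big\}.$$

By Craig's formula, for $0\le\epsilon<1$,

$$\mathbb E\psi((1-\epsilon)R)\le e^{-(1-\epsilon)m^2/(2d)}\,\mathbb E\psi((1-\epsilon)R_0).\tag{13}$$

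Since $F=\mathbb E\psi(R_0)$, taking $\epsilon=0$ settles the case $m=0$. Otherwise let $\epsilon=\min(m^2,d)$.

We have $\log\cosh u\le u^2/2$ for $|u|\le1$, and $\log\cosh u\le|u|-\frac12$ for $|u|\ge1$. As $\epsilon\le m^2$, these imply $2\log\cosh(mx)\le\epsilon x^2+m^2/\epsilon-1$ for all $x$. Hence

$$F_H=\mathbb E\int_{x^2>R}\phi(x)e^{-m^2/2}\cosh(mx)\,dx\le\frac{e^{(m^2/\epsilon-1-m^2)/2}}{\sqrt{1-\epsilon}}\ \mathbb E\psi((1-\epsilon)R).\tag{14}$$

The Mills ratio bound $1-\Phi(x)\ge x\phi(x)/(1+x^2)$ says that $w|\psi'(w)|\le\frac12(1+w)\psi(w)$. Since $R_0$ and $\psi(zR_0)$ are negatively correlated,

$$-\frac d{dz}\log\mathbb E\psi(zR_0)\le\frac1{2z}+\frac{\mathbb ER_0}2 .$$

Integrate this over $[1-\epsilon,1]$, and combine it with (13), (14) and $-\log(1-\epsilon)\le\epsilon/(1-d)$. The result is

$$2\log\frac{F_H}F\le(1-\epsilon)m^2\Big(\frac1\epsilon-\frac1d\Big)-1+\epsilon\Big(\mathbb ER_0+\frac2{1-d}\Big).\tag{15}$$

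Taking the trace of $UU^\top-c\Gamma$ gives $\mathbb ER_0=(c-1+\mu)/\mu\le c+(c-1)d$. Consequently

$$\mathbb ER_0+\frac2{1-d}\le c+3-\frac4{c+3}+\frac2{c+2}\le\frac1d .$$

The first term on the right of (15) is at most $1-\epsilon/d$, both when $\epsilon=m^2$ and when $\epsilon=d$. So the right side of (15) is at most zero, and $F_H\le F$. ∎
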